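\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\Room}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ic}[1]{\llbracket #1\rrbracket}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pomdp}{\textsc{Pomdp}}
\newcommand{\dpomdp}{\textsc{Det-Pomdp}}
\newcommand{\seth}{\textsc{Seth}}

\title{A Surface Law for Saturated Deterministic\\
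Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Deterministic Partially Observed Markov Decision Process (\dpomdp), only the
initial state is random, and Dynamic Programming visits finitely many beliefs. With $n$
states, of which $s$ are initially possible, \citet{vessaire} bound the number of beliefs
by $(1+n)^s$, and by about $2^s n$ for a separated class illustrated by a tank with
additive dynamics. In this paper, we allow additive dynamics to saturate. The states form
a cube of~$\ZZ^d$, the observation cells are boxes, and each control is a stationary
translation, corrected within a range~$r$ where it would leave the cube. For fixed
$d\geq 3$, $r$ and number of controls, we lower the exponent~$s$ to
$(1+o(1))\min(s,\,rd\,n^{1-1/d})$. We then construct an unobserved example, with
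polynomial horizon, which attains this exponent for every~$s$, constant included. Under
the Strong Exponential Time Hypothesis, and with time-dependent costs, no algorithm
improves on the constant~$rd$. For $d=2$ and $r\geq 2$, we determine the exponent of the
number of beliefs up to a constant factor.
\end{abstract}

\section{Introduction}

Partially Observed Markov Decision Processes (\pomdp s) describe the control of a system
whose state is seen only through sensors. Since \citet{astrom}, they have been solved by
Dynamic Programming on beliefs, that is, on conditional distributions of the state. The
cost of this method is governed by the number of beliefs that can be reached from the
initial one.

When transitions and observations are deterministic (\dpomdp), this number is bounded
independently of the horizon. With $n$ states, \citet{littman} obtained the bound
$(1+n)^n$, and \citet[\S5]{bonet} noted that the number is polynomial when the size~$s$
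of the initial support is constant. \citet{vessaire} proved the bound $(1+n)^s$. They
also introduced Separated \dpomdp s, for which the bound drops to $1+(2^s-s)n$. Their
motivating dynamics are additive, $x\mapsto x+g(u)$, and their application is a water
tank with a quantized gauge.

However, a finite subset of~$\RR^d$ is not stable under a nonzero translation, so additive
dynamics need a convention at the boundary. In the tank of \citet[\S5]{vessaire}, a
control is forbidden as soon as it is infeasible for one possible state. In many models,
the control is allowed and the dynamics \emph{saturate}: a full dam spills, an operation
is cancelled when one of its inputs is missing, a robot that hits a wall stays in place.
Separation is then lost in general, and the only earlier horizon-free bound we know of is
$(1+n)^s$. In this paper, we determine how far this bound can be improved for saturated
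dynamics. The exponent follows~$s$ until $s$ is of the order of the \emph{surface} of the
state space, and then stops growing.

The closest constructions come from the control of particle swarms by one shared signal.
\citet{becker} showed that one obstacle suffices to position many particles.
\citet{shahrokhi} used the walls of a planar room instead, and carried particles one at a
time from a staging zone to a build zone. We borrow this layout. Their walls also hold a
particle against a motion parallel to the wall, whereas in our model a feasible
translation is always executed. This difference is the source of our upper bound, and it
calls for other manoeuvres in the lower bound.

\medskip

The plan is the following. In Sect.~\ref{sec:formulation}, we define Saturated \dpomdp s.
In Sect.~\ref{sec:upper}, we bound their number of reachable beliefs. In
Sect.~\ref{sec:lower}, we give an example which attains the bound. In
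Sect.~\ref{sec:examples}, we illustrate the role of the assumptions.
Appendix~\ref{app:lemmata} contains the technical lemmata behind the example, and
Appendix~\ref{app:proofs} the postponed proofs.

Our main contributions concern a cube of side~$m$ in fixed dimension $d\geq3$, so that
$n=m^d$, with stationary dynamics of fixed range~$r$, a fixed number of controls and
box-shaped observation cells. First, at most $n^{(1+o(1))\min(s,\,rd\,m^{d-1})}$ beliefs
are reachable (Theorem~\ref{th:upper} and Corollary~\ref{cor:upper}). Second, a robot
without sensors in an empty room attains this exponent, for every~$s$ and a suitable
initial belief, within horizon~$n^2$ (Theorem~\ref{th:lower}). With unit moves and the
uniform initial belief, it reaches $n^{(2+o(1))m^{d-1}}$ beliefs
(Corollary~\ref{cor:exact}). Third, under the Strong Exponential Time Hypothesis, the
exponent $rd\,m^{d-1}$ is optimal among all algorithms for this room with time-dependent
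costs (Theorem~\ref{th:seth}). The first two results are unconditional.

\section{Formulation of Saturated \dpomdp s}
\label{sec:formulation}

We first recall the model and its reachable beliefs, and then define saturated dynamics.
We write $\ic{j,k}$ for an interval of integers, $e_1,\dots,e_d$ for the canonical basis
of~$\ZZ^d$, and $\one=e_1+\dots+e_d$. A \emph{box} is a product
$W=W_1\times\dots\times W_d$ of finite, possibly empty, intervals of integers.

\paragraph{Ingredients.}
A \dpomdp\ has a horizon~$T$, finite sets $\XX$, $\UU$, $\OO$ of states, controls and
observations, dynamics $\varphi:\XX\times\UU\to\XX$, observation mappings
$\beta_t:\XX\times\UU\to\OO$, and costs $\mathcal{L}_t$, $\mathcal{K}$ with values in
$\RR\cup\{+\infty\}$. In this paper, $\varphi$ does not depend on time. The initial
state~$X_0$ has a given distribution~$b_0$, and
\[
X_{t+1}=\varphi(X_t,U_t),\qquad O_{t+1}=\beta_{t+1}(X_{t+1},U_t).
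\]
One minimizes $\mathbb{E}\bigl[\sum_{t<T}\mathcal{L}_t(X_t,U_t)+\mathcal{K}(X_T)\bigr]$,
each control~$U_t$ being a function of $O_1,\dots,O_t$. Admissibility constraints are
expressed by infinite costs. Throughout, $n=|\XX|$ and $s=|\supp(b_0)|$.

\paragraph{Reachable beliefs.}
We use the representation of \citet[\S3.3]{vessaire}, which goes back to the tables of
\citet{littman}. A history $(u_0,o_1,\dots,u_{t-1},o_t)$ defines a mapping
$\phi:\XX\to\XX\cup\{\partial\}$. The value $\phi(x)$ is the state reached from~$x$ with
these controls if the trajectory produces these observations, and is the cemetery
point~$\partial$ otherwise. The associated belief is the pushforward $\phi_\star b_0$,
restricted to~$\XX$ and renormalized (or the Dirac mass at~$\partial$ if no mass is left).
We denote by $\Reach(b_0)$ the set of these beliefs, over all histories with
$1\leq t\leq T$. By \citet[\S3.2]{vessaire}, we have
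\begin{equation}
\label{eq:known}
|\Reach(b_0)|\leq(1+n)^s ,
\end{equation}
and Dynamic Programming solves the problem in $O(T\,|\Reach(b_0)|\,|\UU|\,|\OO|)$
operations on beliefs.

\paragraph{Saturated dynamics.}
We now specify the class under study.

\begin{definition}
\label{def:saturated}
Let $d\geq2$ and $r\geq1$ be integers. A \dpomdp\ is \emph{Saturated, of range~$r$}, if
$\XX$ is a nonempty box of~$\ZZ^d$ and there is a mapping $g:\UU\to\ZZ^d$ whose
\emph{defect} $\delta(x,u)=\varphi(x,u)-x-g(u)$ has the two following properties.
\begin{enumerate}
\item[(a)] If $x+g(u)\in\XX$, then $\delta(x,u)=0$.
\item[(b)] For each control~$u$ and each coordinate~$i$, there are integers
$\alpha_i^-,\alpha_i^+\geq0$ with $\alpha_i^-+\alpha_i^+\leq r$ such that
$-\alpha_i^-\leq\delta_i(x,u)\leq\alpha_i^+$ for all $x\in\XX$.
\end{enumerate}
The observations are \emph{gauges} if every set $\{x\in\XX\mid\beta_t(x,u)=o\}$ is a box.
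\end{definition}

When $\|g(u)\|_\infty\leq r$, property~(b) holds if an infeasible control is cancelled,
partly executed, or clipped coordinate by coordinate. More generally, it holds for any
boundary rule with $\|\delta\|_\infty\leq r/2$, which allows for spillage from one tank to
another. The observations are gauges when each tank has its own quantized level sensor,
and also when $|\OO|=1$.

\section{Complexity analysis of Saturated \dpomdp s}
\label{sec:upper}

In \S\ref{sec:bounds}, we state the upper bounds. In \S\ref{sec:released}, we prove them
by following the initial states that have not yet met the boundary.

\subsection{Bounds on the number of reachable beliefs}
\label{sec:bounds}

For a box~$W$ whose sides have $w_1,\dots,w_d$ elements, we set
\[
A_r(W)=\prod_{i=1}^d w_i-\prod_{i=1}^d(w_i-r)_+ ,\qquad A_r(\emptyset)=0 .
\]
This is the number of points of~$W$ in the union of $d$ boundary layers of thickness~$r$,
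one for each coordinate.

\begin{theorem}
\label{th:upper}
Consider a Saturated \dpomdp\ of range~$r$, with any horizon. Let $A=A_r(\XX)$,
$\lambda=|\XX_1|+\dots+|\XX_d|$ and $\Gamma=|\UU|^{\lambda}(1+n)^{2\lambda}$.
\begin{enumerate}
\item[(i)] If the observations are gauges, then $|\Reach(b_0)|\leq\Gamma\,(1+n)^{A}$.
\item[(ii)] If, in addition, $b_0$ is uniform on its support, then
$|\Reach(b_0)|\leq\Gamma\,(\mathrm{e}n/A)^{2A}$.
\item[(iii)] For arbitrary observation mappings, $|\Reach(b_0)|\leq2^s\,\Gamma\,(1+n)^{A}$.
\end{enumerate}
\end{theorem}

The proof is postponed to \S\ref{sec:released}. For a cube, we obtain the following.

\begin{corollary}
\label{cor:upper}
Fix $d$, $r$ and $|\UU|$. For Saturated \dpomdp s of range~$r$ with gauges, on a cube of
side $m\to\infty$, we have, uniformly in~$b_0$ and~$T$,
\[
|\Reach(b_0)|\leq n^{(1+o(1))\min(s,\,rd\,m^{d-1})}\ \text{ if } d\geq3,
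\qquad
|\Reach(b_0)|\leq n^{O(\min(s,\,m))}\ \text{ if } d=2 .
\]
If $d\geq3$ and $b_0$ is uniform on its support, then
$|\Reach(b_0)|\leq n^{(2r+o(1))m^{d-1}}$.
\end{corollary}

\begin{proof}
Here $A=m^d-(m-r)^d\sim rd\,m^{d-1}$, $\mathrm{e}n/A=O(m)$ and $\Gamma=n^{O(m)}$. We
combine Theorem~\ref{th:upper} with~\eqref{eq:known}.
\end{proof}

\subsection{Absorbed and released states}
\label{sec:released}

Assume that the observations are gauges, and fix a history of length~$t$. We cut each
stage into two steps: a \emph{move}, which applies the control, and a \emph{measurement},
which sends to~$\partial$ the states that contradict the observation. For
$j\in\ic{0,2t}$, let $\phi_j$ be the composition of the first $j$ steps, and let $G_j$ be
the sum of the vectors~$g(u)$ over the moves among them.

The \emph{core}~$W^j$ is the set of initial states which, during the first $j$ steps, had
zero defect at every move and passed every measurement. Thus $W^0=\XX$, and
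$\phi_j(x)=x+G_j$ on~$W^j$. We have $W^j=W^{j-1}\cap(\XX-G_j)$ after a move, and
$W^j=W^{j-1}\cap(B-G_j)$ after a measurement with observation cell~$B$. Hence the cores
are nested boxes.

Suppose that $x$ leaves the core at a move~$j$. We say that $x$ is \emph{absorbed by}
$y\in W^j$ if $\phi_j(x)=\phi_j(y)$. If there is no such~$y$, we say that $x$ is
\emph{released}. When a wall stops a layer of the core, most of this layer lands on the
next one and is absorbed. Only its rim can be released, as we now quantify.

\begin{lemma}
\label{lem:released}
Along any history, at most $A_r(\XX)$ initial states are released.
\end{lemma}

\begin{proof}
We show that a move~$j$ releases at most $A_r(W)-A_r(W')$ states, where $W=W^{j-1}$ and
$W'=W^j$. As $A_r$ is nondecreasing for inclusion, the lemma follows by summation. We may
assume that $W\neq\emptyset$. Let $Y=\XX-G_j$, so that $W'=W\cap Y$, and let
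$f(x)=\phi_j(x)-G_j$ for $x\in W$. Then
\[
f(x)\in Y,\qquad -\alpha_i^-\leq f(x)_i-x_i\leq\alpha_i^+ ,
\]
and $x\in W\setminus W'$ is released exactly when $f(x)\notin W'$. Let $w_i=|W_i|$.

\textbf{First case: $W'=\emptyset$.} Then $W_i\cap Y_i=\emptyset$ for some~$i$. One end
of~$W_i$ is at distance at least~$w_i$ from~$Y_i$, so $w_i\leq r$. Hence $A_r(W)=|W|$, and
the claim holds.

\textbf{Second case: $W'\neq\emptyset$.} Let $w'_i=|W'_i|$. Set $\gamma_i^-=\alpha_i^-$ if
$\min W'_i=\min W_i$, and $\gamma_i^-=0$ otherwise. Likewise, set $\gamma_i^+=\alpha_i^+$
if $\max W'_i=\max W_i$, and $\gamma_i^+=0$ otherwise. Let
$\gamma_i=\gamma_i^-+\gamma_i^+\leq r$, and let $V\subset W$ be the box with sides
\[
V_i=\ic{\min W_i+\gamma_i^-,\ \max W_i-\gamma_i^+}.
\]
We have $f(V)\subset W'$. Indeed, let $x\in V$. If $\min W'_i=\min W_i$, then
$f(x)_i\geq x_i-\alpha_i^-\geq\min W'_i$. Otherwise, $\min W'_i=\min Y_i\leq f(x)_i$. The
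upper ends are treated in the same way.

The released states therefore lie in $W\setminus(V\cup W')$. Since
$V_i\cap W'_i=\ic{\min W'_i+\gamma_i^-,\ \max W'_i-\gamma_i^+}$, this set has
\[
\Bigl(\prod_i w_i-\prod_i(w_i-\gamma_i)_+\Bigr)
-\Bigl(\prod_i w'_i-\prod_i(w'_i-\gamma_i)_+\Bigr)
\]
elements. This expression also counts the points $z$ of
$\prod_i\ic{1,w_i}\setminus\prod_i\ic{1,w'_i}$ such that $z_i\leq\gamma_i$ for some~$i$. It
is thus nondecreasing in each~$\gamma_i$, and it equals $A_r(W)-A_r(W')$ when all the
$\gamma_i$ equal~$r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Assume first that the observations are gauges. Call step~$j$ \emph{active} if
$W^j\neq W^{j-1}$. There are at most $\lambda-d+1\leq\lambda-1$ active steps. The
\emph{record} of the history lists, in order, the couple $(G_{j-1},u)$ for each active
move and the box~$W^j$ for each active measurement. It ends with~$G_{2t}$ if the final core
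is not empty. It does not contain the dates of these steps.

The entries of a record determine the successive cores. Given a nonempty core, a shift
which maps it into~$\XX$ has at most $n$ values. So, given the previous entries, the next
entry (or the end of the list) has at most $|\UU|n+n^2+n+1\leq|\UU|(1+n)^2$ values. A
record has at most $\lambda$ entries, hence there are at most $\Gamma$ records.

As $\varphi$ is stationary, the record tells us, for each initial state, whether it stays
in the core, leaves it at a measurement, is released, or is absorbed, and by which state.
If $x$ is absorbed by~$y$, then $\phi(x)=\phi(y)$, and $y$ stays in the core longer
than~$x$. Following absorptions thus leads from~$x$ to a \emph{root} which is not absorbed
and has the same image as~$x$. For a root~$y$ which is not released, this image is
$y+G_{2t}$ or~$\partial$, and is known from the record.

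(i) The mapping~$\phi$ is determined by the record and by its values at the released
states. By Lemma~\ref{lem:released}, these values can be chosen in at most $(1+n)^A$ ways.

(ii) For $y\in\XX$, count the states of $\supp(b_0)$ which have a released root and are
sent to~$y$. Given the record, this vector of integers determines the belief. It has at
most $A$ nonzero entries, and its sum is at most~$n$. The number of such vectors is
$\sum_{k\leq A}\binom nk^2\leq\bigl(\sum_{k\leq A}\binom nk\bigr)^2\leq(\mathrm{e}n/A)^{2A}$.

(iii) The proof of~(i), applied with $|\OO|=1$, bounds the number of compositions of the
dynamics by $\Gamma(1+n)^A$. A belief is determined by such a composition and by the
subset of $\supp(b_0)$ which agrees with the observations.
\end{proof}

\section{A Saturated \dpomdp\ with tight complexity bound}
\label{sec:lower}

We define the example in \S\ref{sec:room}. We count its reachable beliefs in
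\S\ref{sec:count}, and we turn to arbitrary algorithms in \S\ref{sec:seth}.

\subsection{Definition of the empty room}
\label{sec:room}

\begin{definition}
The \emph{empty room} $\Room(d,r,m)$ has for state space a cube of~$\ZZ^d$ with $m$ points
per side, for controls $\UU=\ic{-r,r}^d$, a single observation, and the dynamics
\[
\varphi(x,u)=\begin{cases}x+u&\text{if }x+u\in\XX,\\ x&\text{otherwise.}\end{cases}
\]
\end{definition}

This is a Saturated \dpomdp\ of range~$r$ with gauges. It also describes $d$ tanks of
unknown levels, where each operation adds to some tanks, draws from others, and is
cancelled if it cannot be completed.

\subsection{Reachable beliefs in the empty room}
\label{sec:count}

The proof of Theorem~\ref{th:upper} allows $A$ states to be released, and lets each of them
end anywhere. Although all states receive the same controls, this can almost be achieved.

\begin{theorem}
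\label{th:lower}
Let $d\geq3$, $r\geq1$ and $\eps\in(0,1)$. There are $c>0$ and $m_0$ such that the
following holds in $\Room(d,r,m)$, for all $m\geq m_0$ and $T\geq n^2$.
\begin{enumerate}
\item[(i)] For every $s\in\ic{1,n}$, there is an initial belief with support of size~$s$
such that
\[
|\Reach(b_0)|\geq(cn)^{\min(s,\ (1-\eps)rd\,m^{d-1})}.
\]
\item[(ii)] If $r=1$ and $b_0$ is uniform on~$\XX$, then
$|\Reach(b_0)|\geq(cm^2)^{(1-\eps)d\,m^{d-1}}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
A wall acts only on the extreme layer of the support, and only moves it inwards relative
to the other states. Still, a layer which is also extreme for a second wall can be passed
back and forth between the two walls, and made to drift in the $d-2$ remaining directions.
This allows us to isolate one state and to carry it around the others. We shear the
support layer after layer, so as to release almost $A$ states. We sort them, in batches, on
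a flat shelf, and then lay them at arbitrary targets in order of increasing first
coordinate. The complete proof is in \S\ref{app:lower}.
\end{proof}

Thus, for $s\leq(1-\eps)rd\,m^{d-1}$, the general bound~\eqref{eq:known} is attained up to
a constant in the base. Already for $s=2$, there are of the order of $n^2$ beliefs, against
at most $2n+1$ in a Separated \dpomdp. Letting $\eps$ tend to zero and using
Corollary~\ref{cor:upper}, we get the exact exponents.

\begin{corollary}
\label{cor:exact}
Fix $d\geq3$ and $r\geq1$. In $\Room(d,r,m)$, as $m\to\infty$, we have, uniformly in
$s\in\ic{1,n}$ and $T\geq n^2$,
\[
\max_{|\supp(b_0)|=s}|\Reach(b_0)|=n^{(1+o(1))\min(s,\ rd\,n^{1-1/d})}.
\]
If $r=1$ and $b_0$ is uniform on~$\XX$, then $|\Reach(b_0)|=n^{(2+o(1))\,n^{1-1/d}}$.
\end{corollary}

In the plane, no direction is left for the drift. Longer moves provide a substitute, which
matches Corollary~\ref{cor:upper} up to a constant factor in the exponent.

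\begin{proposition}
\label{prop:plane}
Let $r\geq2$. For $m$ large enough, $T\geq n^2$ and $s\in\ic{1,n}$, the room
$\Room(2,r,m)$ has an initial belief with support of size~$s$ such that
$|\Reach(b_0)|\geq\ell^{2\min(s,\ell)}$, where $\ell=\lfloor m/10\rfloor$.
\end{proposition}

\begin{proof}
See \S\ref{app:plane}.
\end{proof}

\subsection{A conditional lower bound for all algorithms}
\label{sec:seth}

Fix $d\geq3$ and~$r$. An instance consists of~$m$, a rational initial belief, a horizon,
and explicit tables of time-dependent costs in $\ZZ\cup\{+\infty\}$. Let $I$ be its length
in bits. By Corollary~\ref{cor:upper}, Dynamic Programming computes the optimal value in
time $n^{(1+o(1))rd\,m^{d-1}}I^{O(1)}$. One could hope to do better without listing the
beliefs.

The Strong Exponential Time Hypothesis (\seth), which originates in
\citet{impagliazzo}, asserts that there is no $\eps>0$ such that, for every~$\kappa$, the
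satisfiability of $\kappa$-CNF formulas with $\nu$ variables can be decided in time
$O(2^{(1-\eps)\nu})$.

\begin{theorem}
\label{th:seth}
Let $d\geq3$, $r\geq1$ and $\eps\in(0,1)$. Under \seth, no algorithm computes the optimal
value of all instances of $\Room(d,r,m)$ in time $n^{(1-\eps)rd\,m^{d-1}}I^{O(1)}$.
\end{theorem}

\begin{proof}
See \S\ref{app:seth}.
\end{proof}

The reduction packs Boolean variables in groups, as is usual for bounds of this kind
\citep{lokshtanov}. Exponents of order $n^{1-1/d}$ are also known for geometric
optimization problems \citep{marx}. There, the matching algorithms rest on separators,
which play no role here.

\section{Examples on the role of the assumptions}
\label{sec:examples}

\paragraph{Independent tanks.}
The lower bounds concern the worst boundary rule, and rely on a coupling between
coordinates. Suppose that each coordinate is clipped separately and that the observations
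are gauges. Then $\phi^{-1}(\XX)$ is a box. On it, the $i$-th coordinate of~$\phi$ is the
projection of~$x_i$ on an interval, followed by a translation. Hence
$|\Reach(b_0)|\leq1+n^5$.

\paragraph{A sensor which is not a gauge.}
Take $\XX=\ic{-L,L}^d$ and $\supp(b_0)=\ic{0,L}^d$. Use the controls~$\pm e_i$, which give
no information, and a control~$0$, which tells whether the state is the origin. Each point
of the support can be brought to the origin and tested without any saturation. So at least
$2^s-1$ beliefs are reachable for a long enough horizon, with $s\geq2^{-d}n$.
Theorem~\ref{th:upper}(i) therefore needs an assumption on the observations.

\paragraph{A room with one obstacle.}
It is not enough that few states have a nonzero defect. We adapt the idea of
\citet{becker}. Let $L=4p+4$ and $\XX=\ic{-L,L}^d\setminus\{0\}$, with controls~$\pm e_i$,
cancelled when infeasible. Put distinct masses on all but one of the sites
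$\{4,8,\dots,4p\}^d$. Seen from the unblocked masses, the obstacle walks in $\ic{0,L}^d$
and pushes any mass it runs into, and the outer walls play no role.

The obstacle can push a mass from its site to the vacant one: first by $2e_1$ and $2e_2$,
then by multiples of~$4$ along the axes, then by $-2e_2$ and $-2e_1$. Indeed, the cell
behind the mass is always free. The obstacle can walk to it, because the masses form
isolated groups of at most two neighbouring cells. For a long enough horizon, all
permutations of the masses are thus reachable, which gives $(p^d-1)!=n^{\Omega(n)}$
beliefs. Removing one state from the box brings the exponent back to the order of
Littman's bound.

\section{Conclusion}

We have studied additive dynamics which saturate at the boundary of a box. With gauges,
the exponent in the number of reachable beliefs is limited by the surface of the box,
whatever the horizon and the initial belief. On cubes of dimension $d\geq3$, the empty
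room shows that this is the only asymptotic improvement of the exponent
in~\eqref{eq:known} which holds for the whole class. Table~\ref{tab:summary} gathers the
bounds.

We have not determined the constant for $d=2$, nor the order of growth for $d=2$ and
$r=1$. We also leave open the case where the only controls are $\pm e_i$ and $e_i-e_j$,
that is, where tanks are linked by simple pumps.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
Class & Bound on $|\Reach(b_0)|$ & Source, or matching exponent\\
\hline\hline
\dpomdp & $(1+n)^s$ & \citet{vessaire}\\
Separated & $1+(2^s-s)n$ & \citet{vessaire}\\
\hline
Saturated, $d\geq3$ & $n^{(1+o(1))\min(s,\,rd\,m^{d-1})}$ & attained\\
Saturated, $d\geq3$, uniform $b_0$ & $n^{(2r+o(1))m^{d-1}}$ & attained for $r=1$\\
Saturated, $d=2$ & $n^{O(\min(s,\,m))}$ & order attained for $r\geq2$\\
\hline
\end{tabular}
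\caption{Horizon-free bounds. The last three rows are for gauges on a cube of
side $m\to\infty$, with $d$, $r$ and $|\UU|$ fixed. The matching examples have
$|\UU|=(2r+1)^d$.}
\label{tab:summary}
\end{table}

\appendix

\section{Appendix}

In \S\ref{app:lemmata}, we build sequences of controls which steer many states
independently. In \S\ref{app:proofs}, we use them to prove the results of
Sect.~\ref{sec:lower}.

\subsection{Technical lemmata}
\label{app:lemmata}

We work in $\Room(d,r,m)$, and implicit constants depend only on $d$ and~$r$. A sequence
of controls is a \emph{word}. A \emph{configuration} is a nonempty set $P\subset\XX$, whose
points we call \emph{particles} and follow as a word acts on them. Particles which meet are
merged. For a coordinate~$k$ and a sign~$\sigma$, the \emph{face} $(k,\sigma)$ of~$P$,
denoted by~$P^{k,\sigma}$, is the set of its particles which maximize~$\sigma x_k$.

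\subsubsection{Pushing a face and sliding a ridge}

\begin{lemma}
\label{lem:push}
Let $P$ be a configuration such that $P+\UU\subset\XX$, and let $v\in\UU$ satisfy
$v_k=-\sigma$. Let $p$ be the distance from $P^{k,\sigma}$ to the wall $\XX^{k,\sigma}$.
The word
\begin{equation}
\label{eq:push}
\underbrace{\sigma e_k,\dots,\sigma e_k}_{p\text{ times}},\ -v,\ v,\
\underbrace{-\sigma e_k,\dots,-\sigma e_k}_{p\text{ times}}
\end{equation}
translates $P^{k,\sigma}$ by~$v$ and fixes the other particles.
\end{lemma}

\begin{proof}
The first $p$ controls translate~$P$ and bring the face on the wall. In the coordinates
other than~$k$, all particles are at distance at least~$r$ from the walls. So the
control~$-v$, whose $k$-th component is~$\sigma$, is cancelled exactly on the face. The
remaining controls are executed by all particles.
\end{proof}

We call~\eqref{eq:push} a \emph{push} of the face $(k,\sigma)$ by~$v$. Its length is at
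most~$2m$, and it depends on~$P$ only through the $k$-th coordinate of the face.

For the rest of \S\ref{app:lemmata}, we assume that $d\geq3$ and that
$m=w+6\ell+3r+4$, for integers $w>r$ and $\ell\geq1$. We set $h=w+r$ and choose the origin
so that
\[
\XX=\ic{-h-2-r,\ 6\ell+1+r}^d .
\]
Lemma~\ref{lem:push} then applies to every configuration in $\ic{-h-2,6\ell+1}^d$. We also
set
\[
C=\ic{-w,-1}^d,\qquad B=\ic{-h,3\ell}^d,\qquad B^+=\ic{-h-1,6\ell}^d ,
\]
and we call $\ic{1,3\ell}^d$ the \emph{workshop}. A set~$F$ is a \emph{ridge} of~$P$ with
directions $(k,j)$, where $k\neq j$, if $F=P^{k,\sigma}\subset P^{j,\tau}$ for some signs
$\sigma$ and~$\tau$.

\begin{lemma}
\label{lem:slide}
Let $F$ be a ridge of $P\subset B^+$ with directions $(k,j)$. Let $z\in\ZZ^d$ satisfy
$z_k=z_j=0$ and $F+z\subset B^+$. Then at most $2m$ pushes translate~$F$ by~$z$ and fix the
other particles.
\end{lemma}

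\begin{proof}
Suppose first that $\|z\|_\infty\leq1$. Push the face $(k,\sigma)$ by
$z-\sigma e_k+\tau e_j$. As $F\subset P^{j,\tau}$, the image of~$F$ is strictly beyond all
other particles in the direction~$\tau e_j$. It is therefore the new face $(j,\tau)$, and
we push it by $\sigma e_k-\tau e_j$. The result is $F+z$, which is again a ridge with the
same directions. A general~$z$ is obtained in at most $m$ such steps, monotone in each
coordinate.
\end{proof}

We call this operation a \emph{slide}.

\subsubsection{Moving one particle}

\begin{lemma}
\label{lem:transfer}
Let $F=P^{k,\sigma}\subset P^{j,\tau}$ be a ridge of $P\subset B$, and let $p$ be its
lexicographically smallest particle. Let $q$ be a point of the workshop such that
\begin{align}
&\sigma q_k<\sigma p_k\quad\text{and}\quad\tau q_j\leq\tau p_j, \label{eq:behind}\\
&\text{for some coordinate }i^*,\quad q_{i^*}\geq x_{i^*}\ \text{ for all }x\in P .
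\label{eq:exposed}
\end{align}
Then a word of length $O(m^2)$ sends $p$ to~$q$ and fixes the other particles. This word
depends only on $F$, $k$, $\sigma$, $j$, $\tau$, $q$ and~$i^*$.
\end{lemma}

\begin{proof}
First, we isolate~$p$. Let $i_1<\dots<i_{d-2}$ be the coordinates other than $j$ and~$k$,
and set $i_0=k$ and $F_0=F$. For $a=1,\dots,d-2$, slide $F_{a-1}$ along $-e_{i_a}$ until
its smallest $i_a$-th coordinate is $-h-1$, and let $F_a$ be the set of its particles at
that level. No other particle is at that level, and the $j$-th coordinates have not
changed. So $F_a$ is a ridge with directions $(i_a,j)$, and the next slide is allowed. The
set $F_{d-2}$ contains only the particle which started at~$p$. No coordinate has increased,
so all coordinates are at most~$3\ell$ and~\eqref{eq:exposed} still holds.

Second, we carry this particle to $\bar q=q+3\ell\one$, whose coordinates lie in
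$\ic{3\ell+1,6\ell}$. Let $i=i_{d-2}$, which differs from~$k$ because $d\geq3$. One slide
gives the particle all the coordinates of~$\bar q$ except the $i$-th and the $j$-th. It is
then alone in the face $(k,+)$, so it forms a ridge with directions $(k,j)$, and a second
slide sets its $i$-th coordinate. It now forms a ridge with directions $(k,i)$, and a
third slide sets its $j$-th coordinate. From~$\bar q$, we push the face $(i^*,+)$ by
$-\one$, $3\ell$ times. By~\eqref{eq:exposed}, the particle is alone in this face before
each push. It ends at~$q$, which by~\eqref{eq:behind} is not the position of another
particle of~$F$.

Third, we undo the first part for the remaining particles, for $a=d-2,\dots,1$. What
remains of~$F_{a-1}$, if anything, is still a ridge with directions $(i_{a-1},j)$. Indeed,
it lies in the face $(j,\tau)$ by~\eqref{eq:behind}. It is the whole face $(i_{a-1},-)$ if
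$a\geq2$, since $q$ has positive coordinates, and the whole face $(k,\sigma)$ if $a=1$,
by~\eqref{eq:behind}. So we can slide it back.

We have used $O(m)$ pushes. Each of them acts on particles coming from~$F$, at positions
determined by the data listed in the statement.
\end{proof}

\subsubsection{Releasing and steering many particles}

The \emph{stock} of a configuration is the set of its particles whose coordinates are all
nonpositive. To \emph{deliver} a particle is to send it from the stock to the workshop,
while fixing the particles which are already there.

\begin{lemma}
\label{lem:harvest}
Let $N=w^d-(w-r)^d$. There is a list $S=(x^1,\dots,x^N)$ of distinct points of~$C$ with
the following property. Start from the configuration~$C$. For $a=1,\dots,N$ in turn, the
particle coming from~$x^a$ can be delivered to any point~$q$ of the workshop which
satisfies~\eqref{eq:exposed}. Between two deliveries, the particles of the workshop may be
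rearranged inside it.

The $a$-th word has length $O(m^2)$ and depends only on $a$, $q$ and~$i^*$. Its effect on
the rest of the stock depends only on~$a$. After the last delivery, the stock is empty.
\end{lemma}

\begin{proof}
We proceed in rounds. At the start of a round, the stock is a box $W\subset C$, and the
particles coming from the points of~$W$ are at their initial positions. Initially, $W=C$.
We take $j=1$ in the first $w-r$ rounds, and $j=2$ in the next $w$ rounds.

The face $(j,-)$ of the configuration is the lowest layer~$L$ of~$W$ in coordinate~$j$. We
push it by the vector~$v$ with $v_j=1$ and $v_i=-r$ for $i\neq j$. The stock becomes
$W'\cup E$, where
\[
W'=W\setminus L,\qquad E=(L+v)\setminus W' .
\]
The configuration is still in~$B$, and $E$ lies in its face $(j,-)$.

Each particle $y\in E$ has a coordinate $k\neq j$ which is smaller than the $k$-th
coordinate of every particle outside~$E$. Indeed, if $W'\neq\emptyset$, then
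$y_j\in W'_j$ and $y\notin W'$, which forces $y_k<\min W'_k$ for some $k\neq j$. If
$W'=\emptyset$, any $k\neq j$ will do. For such a~$k$, the face $(k,-)$ is contained
in~$E$, so it is a ridge with directions $(k,j)$. Condition~\eqref{eq:behind} holds for
every~$q$ in the workshop, and Lemma~\ref{lem:transfer} delivers one particle of~$E$. We
repeat this, choosing~$k$ from the stock by a fixed rule, until $E$ is exhausted. The stock
is then~$W'$, and the round is over.

The particle $y\in E$ comes from the point $y-v\in L$, which we append to~$S$ when $y$ is
delivered. In each of the first $w-r$ rounds, $|E|=w^{d-1}-(w-r)^{d-1}$. In the next $w$
rounds, the first side of~$W$ has $r$ elements, so $E=L+v$ and $|E|=rw^{d-2}$. The total is
\[
(w-r)\bigl(w^{d-1}-(w-r)^{d-1}\bigr)+rw^{d-1}=N. \qedhere
\]
\end{proof}

The order of delivery is imposed, whereas~\eqref{eq:exposed} requires the targets to be
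filled from the inside out. We reconcile the two orders with the \emph{shelf}
\[
H=\ic{1,\ell}\times\{2\ell\}\times\ic{\ell+1,2\ell}\times\ic{1,\ell}^{d-3},
\]
which has $M=\ell^{d-1}$ cells. We number them by decreasing third coordinate, and break
ties lexicographically. We cut the list~$S$ into $K=\lceil N/M\rceil$ consecutive
\emph{batches}, all of size~$M$ except possibly the last one. We assume that
$\ell'=\lfloor\ell/K\rfloor\geq1$ and, for $b\in\ic{1,K}$, we set
\[
Z_b=\ic{\ell+(b-1)\ell'+1,\ \ell+b\ell'}\times\ic{1,\ell}^{d-1}
\ \subset\ Z=\ic{\ell+1,2\ell}\times\ic{1,\ell}^{d-1}.
\]

\begin{lemma}
\label{lem:steer}
Let $f:S\to Z$ be any mapping which sends the $b$-th batch into~$Z_b$, for every~$b$. Then
a word of length $O(m^{d+1})$ sends each $x\in S$ to~$f(x)$.
\end{lemma}

\begin{proof}
We treat the batches in order. We rank the points~$x$ of the current batch by
nondecreasing~$f(x)_1$. We deliver each of them, when its turn comes in
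Lemma~\ref{lem:harvest}, to the cell of~$H$ given by its rank.
Condition~\eqref{eq:exposed} holds with $i^*=2$.

We then empty the shelf. The particles outside~$H$ are in the stock or in~$Z$, so their
second and third coordinates are at most~$\ell$. While $H$ is occupied, the face $(3,+)$
is therefore contained in~$H$, hence in the face $(2,+)$. It is a ridge, and its
lexicographically smallest particle is on the first occupied cell of~$H$. We send this
particle to its target~$q$ by Lemma~\ref{lem:transfer}. Condition~\eqref{eq:behind} holds
because $q_2,q_3\leq\ell$. Condition~\eqref{eq:exposed} holds with $i^*=1$, because
$q_1>\ell$ and the targets are served by nondecreasing first coordinate. The stock is left
as it was, so deliveries can resume.

We have used $2N=O(m^{d-1})$ words of length $O(m^2)$.
\end{proof}

\subsection{Proofs of the lower bounds}
\label{app:proofs}

\subsubsection{Proof of Theorem~\ref{th:lower}}
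\label{app:lower}

We apply \S\ref{app:lemmata} with
\begin{equation}
\label{eq:parameters}
\ell=\lfloor\eps m/(20d)\rfloor,\qquad w=m-6\ell-3r-4 .
\end{equation}
For large~$m$, we have $w-r\geq(1-\eps/(2d))m$. Since $N\geq rd(w-r)^{d-1}$, we get
\begin{equation}
\label{eq:N}
(1-\eps/2)\,rd\,m^{d-1}\leq N\leq rd\,m^{d-1}.
\end{equation}
Hence $K$ is bounded, and $|Z_b|\geq c_0n$ for some $c_0>0$ which depends only on $d$, $r$
and~$\eps$. For large~$m$, the words of Lemma~\ref{lem:steer} are shorter than~$n^2/2$.

(i) Choose a support of size~$s$ which contains $\min(s,N)$ points of~$S$. Give its points
probabilities proportional to $1,2,4,\dots,2^{s-1}$. As all subset sums are distinct, the
belief $\phi_\star b_0$ determines~$\phi$ on the support. Lemma~\ref{lem:steer} thus gives
at least $(c_0n)^{\min(s,N)}$ beliefs, whatever its words do to the points outside~$S$.

(ii) Let $r=1$, and give mass~$1$ to each state. Apply each of the controls
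$e_1,-e_2,\dots,-e_d$ exactly $m-w$ times, and translate the resulting cube onto~$C$. This
takes $O(m)$ controls. A point of~$C$ now has mass $(m-w+1)^a$, where $a$ is the number of
equalities it satisfies among $x_1=-1$, $x_2=-w$, \dots, $x_d=-w$.

Call \emph{diagonal} a maximal progression in~$C$ with step $(1,-1,\dots,-1)$. A point has
$a\geq1$ exactly when it is the last one of its diagonal. In the proof of
Lemma~\ref{lem:harvest}, the rounds with $j=1$ gather each diagonal at its last point, and
the rounds with $j=2$ merge nothing. So the delivered particles correspond to the
diagonals. A diagonal of $p$ points yields the mass $p-1+(m-w+1)^a$, with $a\in\ic{1,d}$.

For $p\in\ic{1,w}$, there are $(w-p+1)^d-(w-p)^d$ diagonals with at least $p$ points,
hence at most $d^2w^{d-2}$ with exactly $p$ points. Each value of the mass is therefore
shared by at most $d^3m^{d-2}$ particles, and at most $(d^3m^{d-2})^N$ permutations of~$S$
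preserve the masses.

As $N=o(n)$, at least $(c_0n/2)^N$ of the mappings in Lemma~\ref{lem:steer} are injective.
Two of them give the same belief only if they differ by a permutation which preserves the
masses. We obtain at least $\bigl(c_0m^2/(2d^3)\bigr)^N$ beliefs. By~\eqref{eq:N}, both
statements hold with $c=c_0/(2d^3)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:plane}}
\label{app:plane}

For large~$m$, we can choose the origin so that Lemma~\ref{lem:push} applies to all
configurations in $\ic{-6\ell,\ell}\times\ic{-4\ell,4\ell}$. In this proof only, we set
\[
S=\ic{-2\ell+1,-\ell}\times\{0\},\qquad H=\ic{-\ell+1,0}\times\{0\},\qquad
Z=\ic{1,\ell}^2 .
\]
Consider a configuration in $S\cup H\cup Z$ which meets $S\cup H$. It has a unique
leftmost particle. Push the left face by $(1,-2)$, then the bottom face by $(-2,1)$ and by
$(0,1)$. This moves that particle, and no other, by $(-1,0)$. We repeat this until it is
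at $(-6\ell,0)$. Then $4\ell$ pushes of the left face bring it to $(-2\ell,-4\ell)$ or to
$(-2\ell,4\ell)$, as we wish.

From the first point, $4\ell$ pushes of the bottom face, each by $(0,1)$ or $(1,1)$, lead
to any cell of~$H$. From the second point, $4\ell-q_2\geq3\ell$ pushes of the top face, each
by $(0,-1)$ or $(1,-1)$, lead to any $q\in Z$ which is at least as high as all other
particles. In both cases, the particle is alone in the face before each push.

Let $f:S\to Z$ be any mapping. We move the particles of~$S$ to distinct cells of~$H$, so
that the heights of their targets are nondecreasing from left to right. We then move them
from~$H$ to their targets. This realizes~$f$ with $O(m^3)$ controls, which is less
than~$n^2$ for large~$m$. We conclude as for Theorem~\ref{th:lower}(i). \qed

\subsubsection{Proof of Theorem~\ref{th:seth}}
\label{app:seth}

Renaming~$\eps$, suppose that an algorithm runs in time
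$n^{(1-3\eps)rd\,m^{d-1}}I^{O(1)}$, with $0<\eps<1/3$. Fix~$\kappa$, on which constants
may now depend, as they may on~$\eps$. Consider a $\kappa$-CNF formula with a large
number~$\nu$ of variables and no repeated clause. Let $m$ be the least integer such that
\begin{equation}
\label{eq:choice}
(1-2\eps)\,rd\,m^{d-1}\log_2(m^d)\geq\nu ,
\end{equation}
and take the parameters~\eqref{eq:parameters}. We give mass~$a$ to the point~$x^a$ of~$S$
and mass~$0$ to the other states, and we let $b_0$ be proportional to these masses. At any
stage, $\mu(y)$ denotes the mass at the state~$y$. As there is a single observation, a
policy is a word. We only deliver the first $K-1$ batches. By~\eqref{eq:N}, they contain
\[
N'=(K-1)M\geq N-M\geq(1-\eps)\,rd\,m^{d-1}
\]
points.

\paragraph{Step 1: a word with open choices.}
We describe a word which is fixed, except for some couples of consecutive controls of the
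form $(u,-u)$, with $u$ chosen in a given set. These couples are of two kinds.
\begin{itemize}
\item In an \emph{open push}, the vector~$v$ of~\eqref{eq:push} is chosen in a given set.
\item A \emph{probe} is a couple $(u,-u)$ with $u\in\{0,e_1\}$. It does not change the
configuration. With suitable costs at its first stage, its least expected cost is the
minimum of any two given affine functions of~$\mu$ with integer coefficients. With cost
$+\infty$ at $(y,0)$ and at $(y',e_1)$, it forbids that $y$ and $y'$ both carry mass.
\end{itemize}
Choose in~$Z$ a family of $N'$ disjoint segments parallel to~$e_2$, of $\ell'$ cells each.
We call them \emph{lanes} and order them by nondecreasing first coordinate. Each batch is
assigned the next $M$ lanes, and is treated as follows.

We deliver each particle to $(1,3\ell,\ell+1,1,\dots,1)$, with $i^*=2$. We make $\ell-1$
open pushes of the face $(2,+)$, with $v_2=-1$ and $v_i\in\{0,1\}$ for $i\neq2$. They
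bring the particle to $y+e_2$, for a freely chosen $y\in H$. For every cell $y'\in H$, a
probe forbids that $y'$ and $y'+e_2$ both carry mass. A push by $-e_2$ then lays the
particle on a free cell of~$H$.

After $M$ deliveries, the shelf is full, whatever the choices. We empty it as in
Lemma~\ref{lem:steer}, and send each particle to $q+(\ell'-1)e_1$, where $q$ is the first
cell of the next lane. Then $\ell'-1$ open pushes of the face $(1,+)$, with
$v\in\{-e_1,e_2-e_1\}$, lay it on a freely chosen cell of that lane.

By Lemmata~\ref{lem:transfer} and~\ref{lem:harvest}, the controls outside the open couples
do not depend on the choices. The possible outcomes are exactly the following: each batch
is placed in its lanes according to an arbitrary bijection, with each particle on an
arbitrary cell of its lane. In particular, the final masses lie in $\ic{0,N}$, and
$\|\mu\|^2=\sum_y\mu(y)^2$ is the same for all outcomes.

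\paragraph{Step 2: enforcing this word.}
At each stage, we give cost $+\infty$ to the controls which are not provided for. It
remains to exclude a couple $(u,-u')$ where $u\neq u'$ are both allowed. After each open
push and each probe, including those of Step~3, we insert the control~$0$. At this stage,
we give cost $+\infty$ to the states which are neither in the workshop nor in the set~$S'$
of current positions of the undelivered points of~$S$. The set~$S'$ is nonempty, lies in
the stock, and does not depend on the choices. Correct words pay nothing at this stage.

Consider the first incorrect couple. The particles of~$S'$ are not blocked during the
corresponding push or probe, so they end at $S'+u-u'$. This set is not contained in~$S'$,
as $u-u'\neq0$. It misses the workshop, as $u-u'$ has a zero coordinate. The cost is thus
infinite.

\paragraph{Step 3: counting patterns.}
A \emph{pattern} prescribes masses $a_1,a_2,\dots$ in $\ic{1,N}$ at distinct cells
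$y_1,y_2,\dots$, at most $\kappa$ in number. Let $z(y_i)=(N+1)^i$, with $z=0$ elsewhere,
and let $\xi=\langle z,\mu\rangle$ and $\theta=\sum_i(N+1)^ia_i$. The pattern occurs if
and only if $\xi=\theta$. By Lagrange's identity,
\begin{equation}
\label{eq:lagrange}
1_{\xi=\theta}=\bigl(1_{\xi=\theta}-\xi^2\bigr)+\|z\|^2\|\mu\|^2
-\sum_{\{y,y'\}\subset\XX}\bigl(z(y)\mu(y')-z(y')\mu(y)\bigr)^2 .
\end{equation}
The middle term is a known constant, by Step~1. Each other term has the form
$\psi(\zeta)$, where $\zeta$ is an integer linear form in~$\mu$, bounded by~$m^{O(1)}$,
and $\psi:\ZZ\to\ZZ$ is concave. On the integer interval where $\zeta$ lies, $\psi(\zeta)$
is an affine function plus
\[
\sum_t\bigl(2\psi(t)-\psi(t-1)-\psi(t+1)\bigr)\min(0,\zeta-t),
\]
where $t$ runs over the interior points of the interval. The coefficients are nonnegative,
so each term is the least cost of one probe. Hence~\eqref{eq:lagrange} is the least total
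cost of $m^{O(1)}$ probes.

Given a list of $m^{O(1)}$ patterns, we append these probes to the word of Step~1, and set
all unspecified costs to zero. We obtain, in polynomial time, an instance whose optimal
value is the least number of listed patterns that occur in an outcome.

\paragraph{Step 4: encoding the formula.}
Let $p=\lfloor\log_2M\rfloor$ and $p'=\lfloor\log_2\ell'\rfloor$, so that
$p+p'=\log_2n-O(1)$. By~\eqref{eq:choice}, $N'(p+p')\geq\nu$ for large~$\nu$. Adding dummy
variables, we attach $p+p'$ variables to each lane. A \emph{labelling} gives, for each
batch, a nondecreasing mapping from its $M$ masses to $\ic{0,2^p-1}$. There are at most
$\binom{2M}{M}^{K-1}\leq4^{N'}=2^{o(\nu)}$ labellings.

Given a labelling, an outcome defines a truth assignment. In each lane, the first $p$
variables are the binary digits of the label of the mass which lies there. The last $p'$
variables are the binary digits of the index of its cell modulo~$2^{p'}$. Every assignment
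arises from some labelling and some outcome: in each batch, we sort the $M$ required
labels, and choose the bijection with the lanes accordingly.

For a given labelling and each clause, we list the patterns which prescribe one cell and
one mass (of the relevant batch) in each lane met by the clause, and which falsify it.
There are $m^{O(1)}$ of them. The formula is satisfiable if and only if, for some
labelling, the instance of Step~3 has optimal value~$0$. By the minimality of~$m$
in~\eqref{eq:choice}, solving all these instances takes time
\[
2^{\frac{1-3\eps}{1-2\eps}\nu+o(\nu)}=O\bigl(2^{(1-\eps)\nu}\bigr).
\]
As $\eps$ does not depend on~$\kappa$, this contradicts \seth. \qed

\end{document}
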